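# Solving Equations of Random Convex Functions from the Order of Their Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether anchored regression needs the right-hand sides of the equations that it solves. In our model, $M$ random convex equations are recorded in groups of $L$, and each group is distorted by its own unknown increasing function, so that only the ranking within each group survives. We propose a convex program for this problem and determine, up to the boundary case, which anchors make it succeed. Its error is about $1/L$ times the error of the anchor. Repeating the program therefore gives accuracy of order $N/(ML)$ in $\mathbb R^N$, and $s\log(eN/s)/(ML)$ for $s$-sparse solutions. It suffices that $L$ exceeds a constant and that $M$ is of the order needed when the values are known. A matching lower bound holds for every estimator based on the rankings. The results are stated for general laws on convex functions, and are illustrated on phase retrieval and one-hidden-layer networks.

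## 1 Introduction

We study a system of convex equations whose values are reported by uncalibrated sensors. There are $J$ sensors, each responsible for $L\ge2$ of the $M=JL$ equations. With $j(m)$ denoting the sensor of the $m$th equation, the data are

$$y_m=\psi_{j(m)}\big(f_m(x_\star)+\xi_m\big),\qquad m=1,\dots,M. \tag{1.1}$$

The functions $f_m:\mathbb R^N\to\mathbb R$ are known i.i.d. copies of a random convex function $f$, and the $\xi_m$ are noise terms. The *responses* $\psi_1,\dots,\psi_J$ are strictly increasing. They are otherwise arbitrary and unknown.

When every response is the identity, Bahmani and Romberg [1] recover $x_\star$ by maximizing a linear functional, the *anchor*, subject to $f_m(x)\le y_m$. They note that their method does not cover an unknown nonlinearity. Under (1.1) these constraints lose their meaning. The remaining information consists of comparisons $f_m(x)\le f_n(x)$, which are not convex constraints.

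We show that a convex program nevertheless solves (1.1), even when the number of unknown responses is proportional to the number of equations. Without noise, its iterates reach the optimal error

$$\frac{\text{effective dimension}}{\text{number of comparisons}}.$$

### 1.1 Motivating examples

**Example 1.1** (Phase retrieval with uncalibrated detectors). Let $f_m(x)=|a_m^{\mathsf T}x|$ with Gaussian $a_m$, and let each detector apply its own nonlinear response. Once $M\gtrsim N$ and $L\gtrsim1$, our method finds the direction of $x_\star$, up to sign, with error $O(N/(ML))$. No side information is needed. With a single detector and $M\asymp N$, the error is already $O(1/N)$.

**Example 1.2** (A network observed through rankings). Let $f_m(X)=\sum_{i=1}^K\phi(a_m^{\mathsf T}x_i)$, where $\phi$ is a convex activation such as the ReLU. Model (1.1) describes a network that is shown lists of $L$ inputs and reveals only how it ranks each list.

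### 1.2 Ordinal anchored regression

We replace the missing values by variables that are ordered like the data. Let

$$\mathcal Z=\{z\in\mathbb R^M:\ z_m\le z_n\text{ whenever }j(m)=j(n)\text{ and }y_m\le y_n\}.$$

Given an anchor $a_0$, a regularizer $\Omega$ and a parameter $\kappa\ge2$, the estimator is

$$\widehat x\in\operatorname*{argmax}_x\ \langle a_0,x\rangle-\Omega(x)-G(x),\qquad
G(x)=\min_{z\in\mathcal Z}\frac1M\sum_{m=1}^M\Big[z_m+\kappa\big(f_m(x)-z_m\big)_+\Big]. \tag{1.2}$$

The program is jointly convex in $(x,z)$, and $\mathcal Z$ is described by $O(M)$ inequalities. The regularizer is convex, lower semicontinuous and finite at $x_\star$. It may take the value $+\infty$, which lets us fix the scale of $x$ when $f$ is homogeneous.

### 1.3 Geometry of ordered equations

We assume that $f$ is almost surely differentiable at $x_\star$, and that $u=f(x_\star)$ and $g=\nabla f(x_\star)$ have finite second moments. Their copies are denoted by $u_m,g_m$ and their sample means by $\bar u,\bar g$.

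With known values and no regularizer, an anchor succeeds if it is a nonnegative combination of the $g_m$ [1]. In (1.2) the variables $z_m$ can absorb any perturbation that is a function of $u_m$. This forces the multipliers to average to one at each level of $u$, and the relevant set of anchors turns out to be

$$\mathcal K_\kappa=\big\{\mathbb E[wg]:\ 0\le w\le\kappa,\ \ \mathbb E[w\mid u]=1\big\}.$$

Let $\rho(v)=\kappa v_+-v$, so that $|v|\le\rho(v)\le\kappa|v|$, and define

$$\tau_\kappa(h)=\inf_\mu\ \mathbb E\,\rho\big(\langle g,h\rangle-\mu(u)\big), \tag{1.3}$$

where the infimum is over integrable functions of $u$. The support function of $\mathcal K_\kappa$ is $\langle\mathbb Eg,h\rangle+\tau_\kappa(h)$. Indeed, for $v=\langle g,h\rangle$ and any admissible $w$ we have $\mathbb E[wv]\le\mathbb E[\mu+\kappa(v-\mu)_+]$. Equality holds when $\mu$ is the conditional $(1-1/\kappa)$-quantile of $v$, and $w$ equals $\kappa$ above it and $0$ below it (cf. [13]).

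For $\kappa=2$ we have $\rho(v)=|v|$. Thus $\tau_2(h)$ is the $L^1$ distance from $\langle g,h\rangle$ to the functions of $u$. It measures how much of a move along $h$ cannot be imitated, to first order, by changing the responses.

### 1.4 Related work

Anchors that approximate the mean gradient $\bar g$ were introduced by Bahmani [2], for differences of convex functions with known values. Recomputing the anchor from the previous solution appears in [3, 4]. Our uniform lower bounds follow the small-ball method [5] as it is used in [1].

Fitting a monotone transformation of the data goes back to Kruskal [6], and estimation by rank correlation to Han [7]. High-dimensional work on unknown responses has concentrated on a single linear predictor with a Gaussian design.

- Plan and Vershynin [8] obtain error of order $\sqrt{s\log N/M}$, as do Neykov, Wang and Liu [9] for phase retrieval. They allow stochastic noise of constant size.
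- Pananjady and Foster [10] show that faster rates are possible for monotone single-index models with little or no noise.
- For phase retrieval from one-bit data, Mroueh and Rosasco [11] use pairwise comparisons of intensities. Chen and Yuan [12] use a fixed threshold and attain the rate $N/M$ up to logarithms.

Our subject is the general convex system, with no single-index structure and with many responses. We are not aware of earlier guarantees in this setting, and we make no priority claim for the special case of linear equations and one sensor.

## 2 Main results

Throughout, $\|\cdot\|$ is the Euclidean norm and $t\ge1$. Fix a deterministic cone $\mathcal A\subseteq\mathbb R^N$, not necessarily convex, and let $\mathcal A_1$ be its set of unit vectors. Let $\varsigma,\omega>0$ satisfy

$$\mathbb E\langle g,h\rangle^2\le\varsigma^2\ \ \text{for } h\in\mathcal A_1,\qquad \operatorname{Var}(u)\le\omega^2 .$$

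With independent random signs $\epsilon_m$, put

$$\mathfrak C=\sup_{n\ge1}\ \mathbb E\sup_{h\in\mathcal A_1}\Big|\frac1{\sqrt n}\sum_{m=1}^n\epsilon_m\langle g_m,h\rangle\Big|,\qquad \tau=\inf_{h\in\mathcal A_1}\tau_2(h).$$

We always have $\mathfrak C^2\le\mathbb E\|g\|^2$ and $\tau\le\varsigma$. The anchor and the regularizer enter only through the *mismatch*

$$\Theta(h)=\langle a_0-\bar g,h\rangle-\Omega'(x_\star;h),$$

where $\Omega'$ is the one-sided directional derivative. The upper bounds below hold simultaneously for all responses and all pairs $(a_0,\Omega)$ that meet the stated conditions. These may therefore depend on the data.

### 2.1 Which anchors succeed

**Theorem 2.1.** *Suppose that $\xi=0$.*

*(a) Let $0<\varepsilon\le\varsigma$. There is a constant $C$, depending only on $\kappa$ and $\varsigma/\varepsilon$, such that if $L\ge C$ and $M\ge C(\mathfrak C^2/\varsigma^2+t^2)$, then the following holds with probability at least $1-e^{-2t^2}$. Whenever*

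$$\Theta(h)\le\tau_\kappa(h)-\varepsilon\|h\|\ \text{ for }h\in\mathcal A,\qquad\Theta(h)<0\ \text{ for }h\notin\mathcal A, \tag{2.1}$$

*every solution of (1.2) obeys $\|\widehat x-x_\star\|\le C\omega/(\varsigma L)$.*

*(b) Let $a_0$ and $\Omega$ be deterministic, and let $\mathbb E|f(x)|<\infty$ for all $x$. Suppose that*

$$\langle a_0-\mathbb Eg,h\rangle-\Omega'(x_\star;h)>\tau_\kappa(h)\quad\text{for some }h.$$

*Then there is $c>0$ such that, with probability tending to one as $M\to\infty$, no solution lies within distance $c$ of $x_\star$, whatever the value of $L$.*

Take $\Omega=0$ and $\mathcal A=\mathbb R^N$, and let $L\to\infty$. Since $\bar g\to\mathbb Eg$, the estimator is consistent for anchors in the interior of $\mathcal K_\kappa$ and inconsistent for anchors outside its closure.

### 2.2 Dependence on the error of the anchor

The next theorem shows that a better anchor gives a proportionally better estimate. It also allows arbitrary noise with $\frac1M\sum_m|\xi_m|\le\nu$. If $\nu>0$, we assume that $u$ has a density bounded by $B$. If $\nu=0$, no density is needed and the terms containing $\nu$ are dropped.

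**Theorem 2.2.** *Suppose that $\tau>0$. There is a constant $C$, depending only on $\varsigma/\tau$, with the following property. Fix $\eta$ and $\nu$ such that*

$$\frac{C(\mathfrak C^2/\varsigma^2+t^2)}{M}\le\frac\eta\varsigma\le\frac1C,\qquad B\nu\le\frac{\eta}{C\varsigma}.$$

*With probability at least $1-3e^{-t^2}$, whenever*

$$\Theta(h)\le\eta\|h\|\ \text{ for }h\in\mathcal A,\qquad\Theta(h)\le-\eta\|h\|\ \text{ for }h\notin\mathcal A, \tag{2.2}$$

*every solution of (1.2) obeys*

$$\|\widehat x-x_\star\|\le C\,\frac{\omega}{\varsigma^2}\cdot\frac{\eta}{L}+C(\kappa+B\omega)\frac\nu\eta .$$

The required number of equations has the same form as in [1, Corollary 2.1], with $\tau$ now defined conditionally on $u$. Only second moments are assumed, and the conditional law of $g$ given $u$ need not vary continuously.

### 2.3 A lower bound

**Theorem 2.3.** *Let $\mathcal P$ be a finite set of at least $16$ points, at mutual distances at least $r/2$ and within distance $r$ of a point $x_c$. Suppose that $f(x_c)$ has a density bounded by $B$, and that $\mathbb E(f(x)-f(x_c))^2\le\varsigma^2r^2$ for $x\in\mathcal P$. There is an absolute constant $c>0$ such that, if*

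$$r\le\frac{c\log|\mathcal P|}{B\varsigma ML},$$

*then every estimator based on the $f_m$ and the noiseless rankings has error at least $r/4$, with probability at least $1/2$, for some $x_\star\in\mathcal P$.*

The restriction to rankings is automatic for a guarantee that holds simultaneously for all responses, because a response can send the values to their ranks.

For $r\le1$ and large $N$, standard packings give such sets on the unit sphere, around any unit vector, with $\log|\mathcal P|\gtrsim N$. For large $s$ and an $\lfloor s/2\rfloor$-sparse unit vector $x_c$, they give sets of $s$-sparse unit vectors with $\log|\mathcal P|\gtrsim s\log(eN/s)$.

## 3 Recipes for improving anchors

### 3.1 Re-anchoring

Theorem 2.2 matches the lower bound when $\eta$ takes its smallest permitted value. The program itself can produce an anchor of this quality.

Let $x_\star$ be supported on a set $S$ of size $s$, where $s=N$ is allowed. Let $\mathcal X\ni x_\star$ be a closed convex set such that $\mathcal X-x_\star$ lies in a deterministic cone $\mathcal A_0$. We take

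$$\mathcal A=\{h\in\mathcal A_0:\ \|h_{S^c}\|_1\le8\sqrt s\,\|h\|\},\qquad d=\mathfrak C^2/\varsigma^2+s\log(eN/s)+t^2 .$$

Given $x_k$, let $x_{k+1}$ solve (1.2) over $\mathcal X$ with

$$a_0=\frac1M\sum_m\nabla f_m(x_k),\qquad\Omega(x)=\frac{\eta_k}{2\sqrt s}\|x\|_1 . \tag{3.1}$$

Any subgradients may be used. We need $f$ to be smooth only on average. Specifically, we assume that the remainder $\Delta(h)=f(x_\star+h)-u-\langle g,h\rangle$ satisfies, for some $\beta>0$,

$$\mathbb E\exp\Big(\frac{\Delta(h)}{\varsigma\|h\|}\Big)\le1+\frac{\beta\|h\|}{\varsigma}\qquad\text{for }0<\|h\|\le\varsigma/\beta. \tag{3.2}$$

**Corollary 3.1.** *Suppose that $\xi=0$, that $\tau>0$, and that (3.2) holds. There are constants $C,C'$, depending only on $\varsigma/\tau$, with the following property. Assume that $x_0$ is $s$-sparse and*

$$M\ge Cd,\qquad\theta:=\frac{C'\beta\omega}{\varsigma^2L}\le\frac12,\qquad\|x_0-x_\star\|\le\frac{\varsigma}{C\beta}.$$

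*Use the deterministic schedule $(\eta_k)$ given in (4.5). Then, with probability at least $1-10e^{-t^2}$, the iteration returns after at most $1+\lceil\log(M/d)/\log(1/\theta)\rceil$ rounds a point $\widehat x$ with*

$$\|\widehat x-x_\star\|\le C\,\frac\omega\varsigma\cdot\frac{d}{ML}.$$

For a single sensor and $d\ge C'\beta\omega/\varsigma^2$, two rounds suffice. If $s=N$, the $\ell_1$ term can be omitted, so that no schedule is needed.

### 3.2 Networks and phase retrieval

Let $a\sim\mathrm{Normal}(0,I_{N_0})$, $X=[x_1,\dots,x_K]$ and $N=N_0K$, and consider

$$f(X)=\sum_{i=1}^K\max\{a^{\mathsf T}x_i,\ \gamma\,a^{\mathsf T}x_i\},\qquad-1\le\gamma<1. \tag{3.3}$$

This covers ReLU and leaky ReLU networks, as well as phase retrieval ($K=1$, $\gamma=-1$). Rankings do not determine scale, so we assume $\|X_\star\|=1$ in the Frobenius norm. We run (3.1) on the hyperplane $\langle X_0,X\rangle=1$ and normalize the output.

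**Corollary 3.2.** *Let $X_\star$ have linearly independent columns and at most $s$ nonzero entries. There is a constant $C$, depending only on $K$, $\gamma$ and a lower bound on $\sigma_{\min}(X_\star)$, with the following property. Suppose that $\xi=0$, $L\ge C$, $M\ge Cs\log(eN/s)$, and that $X_0$ is $s$-sparse and within $1/C$ of $X_\star$. Then, with probability at least $1-10(eN/s)^{-s}$,*

$$\|\widehat X-X_\star\|\le C\,\frac{s\log(eN/s)}{ML}.$$

For $\gamma\ne0$, the variable $f(X_\star)$ agrees on each of $2^K$ regions with a nondegenerate Gaussian, so it has a bounded density. Theorem 2.3 then applies with $\varsigma=\sqrt K$ and shows that this rate is minimax optimal.

**The first anchor in phase retrieval.** Let $v$ be a unit vector with $\langle v,x_\star\rangle\ge\delta>0$, and minimize $G$ subject to $\langle v,x\rangle=1$. Up to scaling, this is (1.2) with $a_0=0$ and $\Omega$ the indicator of $x_\star+v^\perp$.

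Here $g=ux_\star+g_\perp$, where $g_\perp$ is standard normal on $x_\star^\perp$ and independent of $u$. Writing $h_\perp$ for the projection of $h$ onto $x_\star^\perp$, we get

$$\langle\mathbb Eg,h\rangle+\tau_\kappa(h)=\sqrt{2/\pi}\,\langle x_\star,h\rangle+c_\kappa\|h_\perp\|,$$

where $c_\kappa$ is the mean of a standard normal variable conditioned on its upper $1/\kappa$ tail. Every $h\perp v$ lies in the cone

$$\mathcal A=\{h:\ \delta|\langle x_\star,h\rangle|\le\sqrt{1-\delta^2}\,\|h_\perp\|\}.$$

Moreover, $\|\bar g-\mathbb Eg\|\lesssim\sqrt{N/M}$ with probability at least $1-e^{-N}$. Theorem 2.1(a) therefore gives error $O(1/L)$ from $O(N)$ equations, provided that

$$\sqrt{1-\delta^2}\,/\,\delta<\sqrt{\pi/2}\;c_\kappa .$$

By part (b), this threshold is sharp. For $\kappa=2$ it reads $\delta>1/\sqrt2$. Since $c_\kappa\to\infty$, any fixed $\delta>0$ suffices when $\kappa$ is large enough.

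The vector $v$ can also be computed from the rankings, as in [11]. Average $\operatorname{sgn}(y_m-y_n)(a_ma_m^{\mathsf T}-a_na_n^{\mathsf T})$ over $\lfloor L/2\rfloor$ fixed disjoint pairs from each sensor. By symmetry, the expectation is a positive absolute constant times $x_\star x_\star^{\mathsf T}$. Bernstein's inequality on a net of the sphere bounds the deviation in operator norm by $O(\sqrt{N/M})$, with probability at least $1-e^{-N}$. For $M\gtrsim N$, the leading eigenvector is thus a valid starting point for $x_\star$ or $-x_\star$ in Corollary 3.2 with $s=N$. This proves the claim of Example 1.1.

For sparse signals and for networks we assume that the starting point is given. We also do not prove that re-anchoring converges for the smallest values of $L$, although Theorems 2.2 and 2.3 hold for every $L\ge2$.

## 4 Proofs

We use the following standard consequence of symmetrization, contraction [14] and the bounded difference inequality [15]. Let $V_1,\dots,V_n$ be independent, and let $\varphi$ be $\lambda$-Lipschitz with $\varphi(0)=0$. Let $v=(v_1,\dots,v_n)$ range over a class for which $0\le\varphi(v_i(V_i))\le b$. Then, with probability at least $1-e^{-2t^2}$,

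$$\sup_v\frac1n\sum_i\big[\mathbb E\varphi(v_i(V_i))-\varphi(v_i(V_i))\big]\le\frac{2\lambda}n\,\mathbb E\sup_v\sum_i\epsilon_iv_i(V_i)+\frac{bt}{\sqrt n}. \tag{4.1}$$

Both upper bounds start from one inequality. The expression $z+\kappa(v-z)_+=v+\rho(v-z)$ is nondecreasing in $v$. Convexity of the $f_m$ therefore gives

$$G(x_\star+h)\ge\bar u+\langle\bar g,h\rangle+D(h),\qquad D(h)=\min_{z\in\mathcal Z}\frac1M\sum_m\rho\big(u_m+\langle g_m,h\rangle-z_m\big). \tag{4.2}$$

The choice $z_m=u_m+\xi_m$ shows that $G(x_\star)\le\bar u+\kappa\nu$. Hence, if the objective at $x_\star+h$ is at least its value at $x_\star$, then

$$0\le D(h)\le\Theta(h)+\kappa\nu. \tag{4.3}$$

The objective is concave and upper semicontinuous. So if (4.3) fails for every $h$ of norm $r$, then solutions exist and all of them lie within $r$ of $x_\star$.

In Sections 4.1 and 4.2 we divide the objective by $\varsigma$ and assume that $\varsigma=1$.

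### 4.1 Proof of Theorem 2.1

**Part (a).** By (2.1), inequality (4.3) fails outside $\mathcal A$. It suffices to show that $D(rh)/r>\tau_\kappa(h)-\varepsilon$ for all $h\in\mathcal A_1$, where $r=C\omega/L$.

Let $T=12\kappa/\varepsilon$, let $[\cdot]$ denote clipping to $[-T,T]$, and let $I$ be the interval with center $\mathbb Eu$ and length $2\omega T$. Then $\mathbb P(u\notin I)\le T^{-2}$.

Every $z\in\mathcal Z$ has the form $z_m=\pi_{j(m)}(u_m)$ with nondecreasing functions $\pi_j$. Set $\mu_j(u)=[(\pi_j(u)-u)/r]$. The negative variation of $\mu_j$ on $I$ is at most $2\omega T/r$. Thus $\mu_j$ belongs to the class $\mathcal M$ of functions bounded by $T$ whose total variation on $I$ is at most

$$V=2T+4\omega T/r .$$

Clipping two numbers can only shrink their difference toward zero, and $\rho$ is positively homogeneous. Consequently,

$$\frac{D(rh)}r\ge\inf_{\mu_1,\dots,\mu_J\in\mathcal M}\frac1M\sum_m\mathbb 1(u_m\in I)\,\rho\big([\langle g_m,h\rangle]-\mu_{j(m)}(u_m)\big).$$

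Each summand lies in $[0,2\kappa T]$. Clipping changes $\langle g,h\rangle$ by at most $1/T$ in expectation, so each summand has mean at least

$$\tau_\kappa(h)-\kappa/T-2\kappa T\cdot T^{-2}=\tau_\kappa(h)-\varepsilon/4 .$$

We apply (4.1) with $\varphi=\rho$ and split the Rademacher average into two terms. By contraction, the term involving $h$ is at most $\mathfrak C\sqrt M$.

For the term involving $\mu_j$, condition on the $u_m$. Sort the values of sensor $j$ that lie in $I$, and cut them into at most $L/b+1$ consecutive blocks of at most $b$ points. On one block,

$$\sum_m\epsilon_m\mu_j(u_m)\le T\Big|\sum_m\epsilon_m\Big|+b\cdot(\text{oscillation of }\mu_j\text{ on the block}).$$

The oscillations add up to at most $V$, so each sensor contributes at most $T\sqrt b\,(L/b+1)+bV$. The deviation in (4.1) is therefore at most

$$2\kappa\Big(\frac{\mathfrak C+Tt}{\sqrt M}+\frac T{\sqrt b}+\frac{3bT}L+\frac{4b\omega T}{rL}\Big).$$

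Choosing first $b$ and then $C$ large enough makes this less than $\varepsilon/2$.

**Part (b).** Bounded Lipschitz functions are dense in $L^1$ of the law of $u$. We can thus choose such a function $\mu$ with

$$\mathbb E\big[\mu(u)+\kappa(\langle g,h\rangle-\mu(u))_+\big]<\langle a_0,h\rangle-\Omega'(x_\star;h).$$

For small $r>0$, the vector $z_m=u_m+r\mu(u_m)$ belongs to $\mathcal Z$. Since $G(x_\star)=\bar u$,

$$\frac{G(x_\star+rh)-G(x_\star)}r\le\frac1M\sum_m\Big[\mu(u_m)+\kappa\Big(\frac{f_m(x_\star+rh)-u_m}r-\mu(u_m)\Big)_+\Big].$$

The difference quotients decrease to $\langle g_m,h\rangle$ as $r\downarrow0$. By dominated convergence and the law of large numbers, there are fixed $r,c'>0$ such that, with probability tending to one, the objective at $x_\star+rh$ exceeds that at $x_\star$ by $c'$.

By (4.2), the gain at any point $x_\star+h'$ is at most $\langle a_0-\bar g,h'\rangle+\Omega(x_\star)-\Omega(x_\star+h')$. On the event $\|\bar g-\mathbb Eg\|\le1$, lower semicontinuity makes this less than $c'$ for all $\|h'\|\le c$, with $c>0$ fixed. Such points are not solutions. ∎

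### 4.2 Proof of Theorem 2.2

We find many disjoint pairs of equations with nearly equal values, and show that every direction reverses a fixed fraction of them. Set

$$T=\frac8\tau,\quad p=\frac{\tau^2}{256},\quad n=\Big\lceil\frac{96\eta M}\tau\Big\rceil,\quad R=\Big\lfloor\frac{ML}{72n}\Big\rfloor,\quad\ell=1+\Big\lceil\frac{2MRB\nu}{pn}\Big\rceil .$$

Below, $C_1$ and $C_2$ depend only on $\tau$, and $C$ is chosen last. The hypotheses give

$$L/R\le C_1\eta,\qquad\ell/R\le C_1(\eta/L+B\nu/\eta). \tag{4.4}$$

In particular, both ratios are at most $p/16$ when $C$ is large.

**Step 1: forming pairs.** Using independent randomization at the atoms of $u$, write $u_m=Q(q_m)$, where $Q$ is the quantile function of $u$ and $q_m$ is uniform on $(0,1)$. Then $g_m$ and $q_m$ are independent given $u_m$. Call $\lfloor Rq_m\rfloor\in\mathbb Z_R$ the *bin* of $m$.

Split the indices of each sensor into two fixed halves of sizes $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$. The *label* of an index is its bin if it is in the first half, and its bin minus $\ell$ modulo $R$ if it is in the second. The labels are i.i.d. uniform. For each label that occurs in both halves of a sensor, form a pair from the smallest index with that label in each half. These pairs are disjoint.

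A given label occurs in a given half with probability at least $L/(6R)$. The expected number of pairs is therefore at least $ML/(36R)\ge2n$. Occupancy indicators are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint subfamilies [16]. Chernoff's bound thus applies, and there are at least $n$ pairs except with probability $e^{-n/4}$.

Condition on the pattern of coincidences among the labels within each sensor, and keep the $n$ pairs with the smallest first indices.

**Step 2: making the pairs independent.** Under this conditioning, the labels of the pairs are sampled uniformly without replacement within each sensor, and independently across sensors. Given the labels, the members of the pairs are independent draws from their bins.

Define an *ideal pair* by choosing $i\in\mathbb Z_R$ uniformly and then drawing $(q,u,g)$ from bin $i$ and $(q',u',g')$ from bin $i+\ell$, independently. Generate the actual pairs one at a time from $n$ i.i.d. ideal pairs. Use the ideal pair unless its label has already been used by the same sensor. In that case redraw the pair with a uniformly chosen unused label. This procedure produces the correct conditional law. Given the past, a redraw has probability at most $L/R$.

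**Step 3: a uniform bound for ideal pairs.** Both $g$ and $g'$ have the law of $\nabla f(x_\star)$. Hence, for $h\in\mathcal A_1$, the variable $v=\langle g-g',h\rangle$ satisfies $\mathbb Ev=0$ and $\mathbb Ev^2\le4$.

Given $q$ and $g'$, the vector $g$ still has its conditional law given $u$. Therefore

$$\mathbb E|v|\ge\mathbb E\min_{c\in\mathbb R}\mathbb E\big[\,|\langle g,h\rangle-c|\ \big|\ u\big]=\tau_2(h)\ge\tau,$$

and so $\mathbb Ev_+\ge\tau/2$.

Let $\chi(v)=\min\{(v-\tau/4)_+,T\}$. Since $\chi(v)\ge v_+-\tau/4-v^2/(4T)$, we have $\mathbb E\chi(v)\ge\tau/8$. The deviation in (4.1) is at most $(4\mathfrak C+Tt)/\sqrt n\le\tau/16$. Thus, with probability at least $1-e^{-2t^2}$,

$$\sum_{\text{ideal pairs}}\chi(\langle g-g',h\rangle)\ge\frac{n\tau}{16}\qquad\text{for all }h\in\mathcal A_1 .$$

**Step 4: discarding pairs.** Let

$$r=C_2\,\omega\,\ell/R+2\kappa\nu/\eta,$$

and let $I$ be the interval with center $\mathbb Eu$ and length $|I|=16\omega/\sqrt p$. Say that an ideal pair *wraps* if its label, taken in $\{0,\dots,R-1\}$, is at least $R-\ell$. A pair that does not wrap has $u\le u'$. We discard a pair if it is redrawn, if it wraps, if $u$ or $u'$ is outside $I$, or if $u'-u>\tau r/4$.

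Let $\tilde u,\tilde u'$ be the values clipped to $I$. They have the same mean, so

$$\mathbb E[\tilde u'-\tilde u;\ \text{no wrap}]=\mathbb E[\tilde u-\tilde u';\ \text{wrap}]\le|I|\,\ell/R .$$

By the inequalities of Chebyshev and Markov, the probability of discarding a pair, given the past, is at most

$$\frac LR+\frac\ell R+\frac p{32}+\frac{4|I|\ell}{R\tau r}\le\frac p4$$

when $C_2$ is large. Hence at most $pn/2$ pairs are discarded, except with probability $e^{-pn/12}$.

If $\nu>0$, we also discard the pairs whose order is reversed by the noise. Each remaining pair has $q'-q\ge(\ell-1)/R$, and hence $u'-u\ge(\ell-1)/(RB)$. Since the pairs are disjoint, any admissible noise reverses at most $M\nu RB/(\ell-1)\le pn/2$ of them.

**Step 5: conclusion.** For a surviving pair $(m,m')$, every $z\in\mathcal Z$ has $z_m\le z_{m'}$. Because $\rho(v)\ge|v|$, the two corresponding terms of $MD(rh)$ add up to at least

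$$\big(r\langle g_m-g_{m'},h\rangle-(u_{m'}-u_m)\big)_+\ge r\,\chi(\langle g_m-g_{m'},h\rangle).$$

At most $pn$ pairs were discarded, and $\chi\le T$. Step 3 therefore yields

$$D(rh)\ge\frac rM\Big(\frac{n\tau}{16}-pnT\Big)=\frac{rn\tau}{32M}\ge3\eta r\qquad\text{for all }h\in\mathcal A_1 .$$

Since $\kappa\nu\le\eta r/2$, condition (2.2) contradicts (4.3) at norm $r$, both inside and outside $\mathcal A$. By (4.4), $r$ is at most the stated bound. Each of the three exceptional events has probability at most $e^{-t^2}$. ∎

### 4.3 Proof of Theorem 2.3

Draw $x$ uniformly from $\mathcal P$, independently of the $f_m$. The rankings are determined by the signs $\sigma_{mn}=\operatorname{sgn}(f_m(x)-f_n(x))$ of the fewer than $ML$ pairs that share a sensor.

Condition on the functions, and put

$$b_m^2=\mathbb E_x\big(f_m(x)-f_m(x_c)\big)^2,\qquad\Gamma=|f_m(x_c)-f_n(x_c)| .$$

By Chebyshev's inequality, $\sigma_{mn}$ differs from its value at $x_c$ with probability $\pi\le2(b_m^2+b_n^2)/\Gamma^2$. It takes at most three values, so its entropy is $O(\pi^{3/4})$. This is at most an absolute constant times

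$$\min\{1,(b_m/\Gamma)^{3/2}\}+\min\{1,(b_n/\Gamma)^{3/2}\}.$$

Given $f_m$, the variable $\Gamma$ has a density bounded by $2B$. The first term therefore has expectation at most $6B\,\mathbb Eb_m\le6B\varsigma r$, and by symmetry so does the second.

Summing over the pairs, the mutual information between $x$ and the data is $O(MLB\varsigma r)$. For small $c$ this is at most $\frac14\log|\mathcal P|$. By Fano's inequality, every test misidentifies $x$ with probability at least $1/2$. An estimate with error below $r/4$ would identify it. ∎

### 4.4 Proof of Corollary 3.1

Let $C_0\ge128$ be a valid constant for Theorem 2.2. Set $C'=1280C_0$ and

$$\eta_0=\varsigma/C_0,\qquad\eta_{\min}=C_0\varsigma d/M,\qquad\eta_{k+1}=\max\{\theta\eta_k,\eta_{\min}\}. \tag{4.5}$$

We stop after the first round that uses $\eta_{\min}$.

Let $\mathcal B$ be the convex hull of the $s$-sparse unit vectors, with gauge $\|\cdot\|_{\mathcal B}$. Splitting the sorted entries of $h$ into blocks of size $s$ gives $\|h\|_{\mathcal B}\le\|h\|+\|h\|_1/\sqrt s$. In particular, $\|h\|_{\mathcal B}\le10\|h\|$ for $h\in\mathcal A$ and for $h=x_0-x_\star$. Taking a $\frac12$-net on each support gives a set $\mathcal N$ of at most $(5eN/s)^s$ unit vectors with $\mathcal B\subseteq2\operatorname{conv}\mathcal N$.

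Put $r_k=\eta_k/(128\beta)$ and $t_k^2=t^2\eta_k/\eta_{\min}$. We prove by induction that $h_k=x_k-x_\star$ lies in $r_k\mathcal B$. This holds for $k=0$ when $C$ is large.

Let $\bar\Delta$ be the sample mean of the remainders. It is convex and nonnegative. By (3.2), Chernoff's bound and a union bound over $\mathcal N$,

$$\max_{w\in\mathcal N}\bar\Delta(4r_kw)\le4r_k\Big(4\beta r_k+\frac{\eta_k}{32}\Big)=\frac{r_k\eta_k}4,$$

except with probability $|\mathcal N|e^{-M\eta_k/(32\varsigma)}\le e^{-t_k^2}$.

For the anchor in (3.1), the vector $a_0-\bar g$ is a subgradient of $\bar\Delta$ at $h_k$. If $v\in\mathcal B$, then $h_k+r_kv\in4r_k\operatorname{conv}\mathcal N$, and hence

$$r_k\langle a_0-\bar g,v\rangle\le\bar\Delta(h_k+r_kv)\le r_k\eta_k/4 .$$

It follows that $\Theta=-\infty$ outside $\mathcal A_0$, and that for every $h$,

$$\Theta(h)\le\frac{\eta_k}4\Big(\|h\|+\frac{\|h\|_1}{\sqrt s}\Big)+\frac{\eta_k}{2\sqrt s}\big(\|h_S\|_1-\|h_{S^c}\|_1\big)\le\eta_k\|h\|-\frac{\eta_k}{4\sqrt s}\|h_{S^c}\|_1 .$$

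This gives (2.2). When $s=N$ the same conclusion holds without the $\ell_1$ term, since $\mathcal B$ is then the Euclidean ball.

By (4.3) we have $h_{k+1}\in\mathcal A$. Theorem 2.2, applied with $\eta_k$ and $t_k$, gives

$$\|h_{k+1}\|\le\frac{C_0\omega\eta_k}{\varsigma^2L}\le\frac{r_{k+1}}{10}.$$

This completes the induction, and in the last round it is the claimed error bound. The total failure probability is at most $4\sum_ke^{-t_k^2}\le10e^{-t^2}$. ∎

### 4.5 Proof of Corollary 3.2

The objective is positively homogeneous and the subgradients are invariant under scaling. We may therefore analyze the iteration on $\mathcal X=X_\star+X_0^\perp$, which only rescales the iterates. Since $\|X_0-X_\star\|\le1/2$, we can take $\mathcal A_0=\{H:|\langle X_\star,H\rangle|\le\|H\|/2\}$. We verify the hypotheses of Corollary 3.1 with $t^2=s\log(eN/s)$.

**Moments and complexity.** We have $|\langle g,H\rangle|\le\sum_i|a^{\mathsf T}h_i|$, and likewise $|u|\le\sum_i|a^{\mathsf T}x_{\star i}|$. Thus we may take $\varsigma=\omega=\sqrt K$, and $\epsilon g$ is sub-Gaussian with parameter $O(\sqrt K)$. As $\mathcal A_1\subseteq20\operatorname{conv}\mathcal N$, we get $\mathfrak C^2\lesssim Ks\log(eN/s)$.

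**Condition (3.2).** Let $a'$ be the projection of $a$ onto the span of the columns of $X_\star$ and $H$, which has dimension at most $2K$. The remainder vanishes unless some neuron changes sign, so

$$\Delta(H)\le2K\|a'\|\,\|H\|\ \mathbb 1\Big(\min_i\big|\big\langle a'/\|a'\|,\,x_{\star i}\big\rangle\big|\le\|H\|\Big).$$

The event in the indicator is independent of $\|a'\|$ and has probability $O(\|H\|)$. This gives (3.2) with a constant $\beta$.

**A lower bound on $\tau$.** Write $H=X_\star U+H_\perp$ with $X_\star^{\mathsf T}H_\perp=0$. Let $\zeta=X_\star^{\mathsf T}a$, and let $w=w(\zeta)\in\{1,\gamma\}^K$ be the vector of slopes of the activations. Then, jointly in distribution,

$$u=\zeta^{\mathsf T}w,\qquad\langle g,H\rangle=\zeta^{\mathsf T}Uw+\zeta'^{\mathsf T}Vw,$$

where $V=(H_\perp^{\mathsf T}H_\perp)^{1/2}$ and $\zeta'$ is an independent standard normal vector in $\mathbb R^K$. The density of $\zeta$ is bounded below on the unit ball. Hence $\tau_2(H)\gtrsim P(U,V)$, where

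$$P(U,V)=\inf_\mu\mathbb E\big|\zeta^{\mathsf T}Uw+\zeta'^{\mathsf T}Vw-\mu(\zeta^{\mathsf T}w)\big|$$

with $\zeta$ now uniform on that ball. This is a seminorm on pairs of $K\times K$ matrices, and it depends only on $K$ and $\gamma$.

Suppose that $P(U,V)=0$. Then $\zeta^{\mathsf T}Uw+\zeta'^{\mathsf T}Vw=\mu(\zeta^{\mathsf T}w)$ almost surely for some $\mu$. Consider an orthant with at least one positive coordinate, on which $w$ is constant. A linear form that is a function of another linear form on an open set is a multiple of it. Thus $Vw=0$, $Uw=\lambda_ww$, and $\mu(u)=\lambda_wu$ for almost all small $u>0$. The last identity shows that all the $\lambda_w$ are equal. These vectors $w$ span $\mathbb R^K$, so $V=0$ and $U$ is a multiple of the identity.

By equivalence of norms in finite dimension,

$$P(U,V)\gtrsim\min_\lambda\|U-\lambda I\|+\|V\|\ge\operatorname{dist}(H,\mathbb RX_\star).$$

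On $\mathcal A_0$ this distance is at least $\|H\|/2$. Hence $\tau$ is bounded below by a constant, and Corollary 3.1 applies. Normalizing the output at most doubles the error. ∎

## References

[1] S. Bahmani and J. Romberg. Solving equations of random convex functions via anchored regression. arXiv:1702.05327.

[2] S. Bahmani. Estimation from nonlinear observations via convex programming with application to bilinear regression. arXiv:1806.07307.

[3] O. Dhifallah, C. Thrampoulidis and Y. M. Lu. Phase retrieval via polytope optimization: Geometry, phase transitions, and new algorithms. Preprint, 2018.

[4] S. Kim, S. Bahmani and K. Lee. Max-linear regression by convex programming. arXiv:2103.07020.

[5] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[6] J. B. Kruskal. Analysis of factorial experiments by estimating monotone transformations of the data. *J. Roy. Statist. Soc. B*, 1965.

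[7] A. K. Han. Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator. *J. Econometrics*, 1987.

[8] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 2016.

[9] M. Neykov, Z. Wang and H. Liu. Agnostic estimation for misspecified phase retrieval models. *NeurIPS*, 2016.

[10] A. Pananjady and D. P. Foster. Single-index models in the high signal regime. *IEEE Trans. Inform. Theory*, 2021.

[11] Y. Mroueh and L. Rosasco. Quantization and greed are good: One bit phase retrieval, robustness and greedy refinements. Preprint, 2013.

[12] J. Chen and M. Yuan. One-bit phase retrieval: Optimal rates and efficient algorithms. Preprint, 2024.

[13] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

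[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.
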